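# The optimal prior-dependent regret of posterior sampling with function approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how the prior covariance governs Bayesian regret in linear mixture MDPs. Suppose that the covariance has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ at each of $H$ stages. Over $T$ interactions, posterior sampling for reinforcement learning (PSRL) then has regret
$$\tilde O\Big(\min\Big\{T,\ H\sqrt{T\textstyle\sum_i\min\{i,T\lambda_i\}}\Big\}\Big).$$
The bound is free of the dimension and has no lower-order term. It requires neither independence across stages nor bounded parameters. We prove a matching lower bound for all algorithms and every spectrum. The lower bound holds under every stagewise independent log-concave prior with bounded mean, once its far tails are removed. Both bounds extend to spectra that vary with the stage. For adaptively changing action sets, we also prove the $\Omega(dH\sqrt{T\log T})$ lower bound conjectured by Li and Luo (2024).

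## 1 Introduction

A reinforcement learning agent often starts with a large model and a good deal of knowledge about it. Earlier data may fix most directions of the parameter closely and leave a few uncertain. The number of parameters then says little about the cost of exploration.

**Motivation.** Li and Luo (2024) gave the first bound for reinforcement learning with function approximation that reflects such knowledge. They consider a $d$-dimensional linear mixture MDP whose stages are independent under the prior, with covariances $\Gamma_h$. Over $L=T/H$ episodes, they bound the Bayesian regret of PSRL by
$$\sqrt{2dH^3L\textstyle\sum_h\log\det(I+L\Gamma_h)}.\tag{1}$$
This bound still grows with $d$, and it has no accompanying lower bound. Goo and Hong (2026) have since shown that PSRL attains the minimax rate for the worst prior. That result does not measure what an informative prior saves.

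**Important Question.**

> *Which function of the prior covariance governs regret, and does posterior sampling attain it?*

### 1.1 Key Contributions

- **The optimal covariance-dependent bound.** We identify an explicit function $\Psi$ of the prior spectra. PSRL has regret $\tilde O(\Psi)$ under every prior (Theorem 1). No algorithm can guarantee less than $c\Psi$, for any spectra, horizon or number of episodes (Corollary 1).
- **Optimality for individual priors.** The lower bound holds for arbitrary log-concave priors after trimming (Theorem 2). For each such prior, PSRL has the best guarantee over feature maps that any algorithm can offer, up to logarithms. Without log-concavity this fails by a polynomial factor (Proposition 1).
- **The lower bound conjecture.** Conjecture 1 of Li and Luo holds when the action sets may depend on the past (Theorem 3).

### 1.2 Preview of Technical Novelty

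*Residual directions without amplification.* We split each parameter into $k$ leading directions and a residual. Treating the residual as misspecification would multiply its cost by $\sqrt k$ (Lattimore et al., 2020). We instead group episodes by the size of the sampled residual and analyze one weighted regression for each group. The residual is then charged only through its expected norm.

*A converse to posterior variance reduction.* Li and Luo show that observations must reduce the posterior variance. A lower bound needs the reverse statement, for adaptive observations and non-Gaussian priors. We derive it from the estimate of Guan (2024) that led to the solution of Bourgain's slicing problem.

### 1.3 Related Works

**Linear function approximation.** Ayoub et al. (2020) analyzed linear mixture MDPs by value-targeted regression. Zhou et al. (2021) found the minimax rate $\tilde\Theta(dH\sqrt T)$, and our hard MDP has the same chain structure as theirs. Our regression weights adapt the uncertainty weighting of He et al. (2022) and Zhao et al. (2023). Lemma 3 is a variant of the concentration inequality in the latter paper.

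**Randomized exploration.** PSRL is due to Strens (2000). We use the observation of Osband et al. (2013) and Russo and Van Roy (2014) that a confidence set for the true model also covers a posterior sample. Flynn et al. (2026) treat Gaussian process priors in continuous control.

**Bayesian regret analysis.** Osband and Van Roy (2014) gave prior-free bounds through the eluder dimension. Bound (1) builds on the potential lemma of Hamidi and Bayati (2021). For linear bandits with Gaussian priors, Rusmevichientong and Tsitsiklis (2010) proved an isotropic lower bound, and Zhu et al. (2026) isolated the cost of a diffuse prior. Li et al. (2019) proved an $\Omega(d\sqrt{T\log T})$ bound for linear bandits with changing action sets.

## 2 Preliminaries

Throughout, $c$ and $C$ denote positive universal constants whose values may change. We assume $H\ge2$ and write $T=HL$ and $\iota=\log(eL)$.

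**Finite horizon MDP.** The stages are $h=0,\dots,H-1$. The state and action spaces are finite, and no bound depends on their sizes. The rewards $R(x)\in[0,1]$, where $x=(h,s,a)$, are known.

An environment is *stationary* if its initial states are drawn independently from a fixed known law. It is *changing* if each initial state is a known function of the earlier observations. States determine what actions do, so the second protocol models changing action sets.

**Linear mixture MDPs.** The unknown parameter $\Theta^*=(\theta^*_0,\dots,\theta^*_{H-1})$ has prior $\mu$. Each $\theta_h^*$ lies in a separable Hilbert space, such as $\mathbb R^d$. The transitions are
$$P(s'\mid x)=\langle\theta_h^*,\phi(s'\mid x)\rangle,$$
where the known features $\phi$ make $P$ a transition kernel almost surely. Write $\phi_V(x)=\sum_{s'}\phi(s'\mid x)V(s')$, so that $PV(x)=\langle\theta_h^*,\phi_V(x)\rangle$. Every environment below satisfies the standard normalization.

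**Assumption 1.** $\|\phi_V(x)\|\le1$ whenever $V$ takes values in $[0,1]$.

**Bayesian RL and regret.** The Bayesian regret $\mathfrak{BR}(\mathrm{alg})$ is the expected sum, over $L$ episodes, of the optimal value of the initial state minus the reward collected. In episode $\ell$, PSRL draws $\hat\Theta_\ell$ from the posterior and follows an optimal policy for the sampled model. We denote this model's kernel by $\hat P_\ell$ and its optimal values by $\hat V_{\ell,h}$.

Let $\mathcal H_\ell$ contain all earlier observations and samples, together with the initial state of episode $\ell$. Given $\mathcal H_\ell$, the parameters $\hat\Theta_\ell$ and $\Theta^*$ are independent and identically distributed.

A bound such as (1) depends on the prior and holds for all features and rewards. The best bounds of this kind are
$$\mathrm{PS}(\mu)=\sup\mathfrak{BR}(\mathrm{PSRL}),\qquad \mathrm{Opt}(\mu)=\sup\inf_{\mathrm{alg}}\mathfrak{BR}(\mathrm{alg}),$$
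where the suprema range over stationary environments with prior $\mu$.

**Definition 1 (Spectral complexity).** Let $\lambda_{h,1}\ge\lambda_{h,2}\ge\cdots$ be the eigenvalues of the prior covariance $\Gamma_h$ of $\theta_h^*$. Put $\tau_h(k)=(\sum_{i>k}\lambda_{h,i})^{1/2}$. Define
$$\Psi_m=\min\Big\{L,\ \min_{k\in\mathbb Z_{\ge0}^m}\Big[\sqrt L\,\|k\|_2+L\sum_{h<m}\tau_h(k_h)\Big]\Big\},\qquad \Psi=\max_{1\le m<H}(H-m)\Psi_m .$$

At stage $h$, the agent pays to learn $k_h$ directions and pays for ignoring the rest. The factor $H-m$ is the reward still at stake after $m$ stages.

## 3 Bayesian regret bounds

**Theorem 1 (Prior-dependent upper bound).** Consider any prior and any stationary or changing environment. For all affine subspaces $U_h$ of dimensions $k_h$,
$$\mathfrak{BR}(\mathrm{PSRL})\le CH\Big[\iota^2\sqrt L\,\|k\|_2+L\sum_h\mathbb E\,\mathrm{dist}(\theta_h^*,U_h)\Big].\tag{2}$$
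If the prior has finite second moments, then also
$$\mathfrak{BR}(\mathrm{PSRL})\le C\iota^2(\log H)\,\Psi.\tag{3}$$

The subspaces appear only in the analysis, so PSRL attains the best choice without tuning.

Because probabilities sum to one, each $\theta_h^*$ is confined to an affine hyperplane. In the lower bounds we therefore hold its first coordinate constant.

**Theorem 2 (Lower bound for every log-concave prior).** Let $\nu_0,\dots,\nu_{H-1}$ be log-concave laws on $\mathbb R^n$ whose means have norm at most one. Compute $\Psi_m$ and $\Psi$ from their covariances. Let $\kappa\ge\kappa_0$, where $\kappa_0$ is a universal constant.

There are convex sets $K_h$ with $\nu_h(K_h)\ge1-e^{-c\kappa}$, and a two-state environment with a fixed initial state, for which the following holds. If $\theta_h^*=(2,\vartheta_h)$ with independent $\vartheta_h\sim\nu_h(\cdot\mid K_h)$, then every algorithm satisfies
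$$\mathfrak{BR}(\mathrm{alg})\ge c\max_{1\le m<H}(H-m)\min\{\Psi_m,L/\kappa\}\ge c\Psi/\kappa .$$
If $\nu_h$ is uniform on a box, then $\nu_h(K_h)=1$.

Some trimming is unavoidable. Under a nondegenerate Gaussian prior, an affine function with values in $[0,1]$ is constant, so there would be nothing to learn.

Trimming at most doubles the covariance. With $\kappa=\kappa_0$, each trimmed prior $\mu$ therefore satisfies
$$c\Psi\le\mathrm{Opt}(\mu)\le\mathrm{PS}(\mu)\le C\iota^2(\log H)\Psi.\tag{4}$$

**Corollary 1 (The optimal covariance-dependent bound).** Fix nonnegative nonincreasing sequences $(\lambda_{h,i})_i$. Then (4) holds with $\mathrm{Opt}$ and $\mathrm{PS}$ replaced by their suprema over all priors whose covariance eigenvalues are at most $\lambda_{h,i}$. If $\lambda_{h,i}=\lambda_i$ for all $h$, the factor $\log H$ can be dropped, and
$$\Psi\asymp\min\Big\{T,\ H\sqrt{T\textstyle\sum_i\min\{i,T\lambda_i\}}\Big\}.\tag{5}$$

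| Spectrum at each stage | Order of $\Psi$ |
|---|---|
| $d$ eigenvalues equal to $\lambda$ | $\min\{T,\ dH\sqrt T,\ HT\sqrt{d\lambda}\}$ |
| $\lambda_i=i^{-\beta}$, for fixed $\beta>1$ | $\min\{T,\ HT^{1/2+1/(1+\beta)}\}$ |
| $\sum_i\lambda_i=\infty$ | $T$ |

For fixed $H$, a bound on the spectrum guarantees sublinear regret exactly when it is summable. An isotropic prior begins to improve the rate when its variance falls below $d/T$.

**Remark 1 (Prior-free bound).** Taking $U_h=\mathbb R^d$ in (2) gives $\mathfrak{BR}(\mathrm{PSRL})\le C\iota^2dH\sqrt T$ for every $L$. This recovers the leading-order rate of Goo and Hong (2026), with no lower-order term and no bound on the parameter norm.

**Comparison with Li and Luo (2024).** In the first row of the table, (1) is too large by a factor $\sqrt H$ when $\lambda$ is large, and by $\sqrt d$ when $\lambda$ is small. In the second row it is infinite. Replacing $d$ by the usual effective dimension $\log\det(I+L\Gamma_h)$ would give the exponent $1/2+1/\beta$, which is vacuous for $\beta\le2$. The true exponent is below one for every $\beta>1$.

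The next result shows that knowledge of two prior moments is enough to attain (5).

**Corollary 2 (Frequentist form).** Fix the features, rewards and initial law, and affine subspaces $U_h$ of dimensions $k_h$. There is a single algorithm whose expected regret under every valid parameter $\Theta$ is at most
$$CH\Big[\iota^2\sqrt L\,\|k\|_2+L\sum_h\mathrm{dist}(\theta_h,U_h)\Big].$$

The optimality of PSRL for each individual prior, as in (4), does require a hypothesis on the prior.

**Proposition 1.** For $H=2$ and infinitely many $L$, there is a prior $\mu$ with $\mathrm{PS}(\mu)\ge cL$ and $\mathrm{Opt}(\mu)\le CL^{19/20}\log L$.

In changing environments, a logarithmic factor is necessary in Theorem 1.

**Theorem 3 (Changing action sets).** Let $d\ge2$ and $r\in(0,1]$. Let $\nu$ be a log-concave law on the unit ball of $\mathbb R^{d-1}$ with density at most $r^{-(d-1)}$. Let $\theta_h^*=(1,\vartheta_h)$ with independent $\vartheta_h\sim\nu$. If $L\ge CH^2(d/r)^{16}$, there is a changing environment in which every algorithm has
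$$\mathfrak{BR}(\mathrm{alg})\ge c\,dH\sqrt{T\log T}.$$

The uniform law on a small cube meets any prescribed norm bound $B>1$, as the conjecture of Li and Luo requires.

## 4 What value targets can and cannot learn

### 4.1 Regret decomposition

Let $x_{\ell,h}=(h,s_{\ell,h},a_{\ell,h})$ be the trajectory of PSRL. Define the value-targeted error and noise by
$$e_{\ell,h}=(\hat P_\ell-P)\hat V_{\ell,h+1}(x_{\ell,h}),\qquad \eta_{\ell,h}=\hat V_{\ell,h+1}(s_{\ell,h+1})-P\hat V_{\ell,h+1}(x_{\ell,h}).$$
The next lemma combines the usual simulation identity with a total variance argument (Azar et al., 2017; Goo and Hong, 2026).

**Lemma 1.** We have $\mathfrak{BR}(\mathrm{PSRL})=\mathbb E\sum_\ell\sum_{h\le H-2}e_{\ell,h}$. Moreover, let $0\le a<b<H$ and $w=H-a$. In each episode,
$$\mathbb E\sum_{a\le h<b}e_{\ell,h}\le w,\qquad \mathbb E\sum_{a\le h<b}\eta_{\ell,h}^2\le3w^2+2w\,\mathbb E\sum_{a\le h<b}|e_{\ell,h}|.$$

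*Proof.* Drop the index $\ell$ and put $v_h=\hat V_h(s_h)$. The Bellman equation of the sampled model gives
$$v_h-v_{h+1}=R(x_h)+e_h-\eta_h .$$
The noise has mean zero, $e_{H-1}=0$, and $\mathbb Ev_0$ equals the expected optimal value of the true model. Summing over $h$ proves the first two claims.

For the third, note that $P\hat V_{h+1}(x_h)=v_h-R(x_h)-e_h$. Both this number and $v_h$ lie in $[0,w]$ for $h\ge a$. Hence
$$\mathbb E\eta_h^2=\mathbb E\big[v_{h+1}^2-(v_h-R(x_h)-e_h)^2\big]\le\mathbb E\big[v_{h+1}^2-v_h^2+2w(R(x_h)+|e_h|)\big].$$
Sum over $a\le h<b$. ∎

### 4.2 Learning one stage

The main estimate concerns a single stage. It is proved in Appendix A.

**Proposition 2.** Fix a stage $h$, a number $w\ge H-h$ and an affine subspace $U$ of dimension $k$. Then
$$\mathbb E\sum_\ell|e_{\ell,h}|\le C\Big[wL\,\mathbb E\,\mathrm{dist}(\theta_h^*,U)+k\iota^2\Big(\mathbb E\sum_\ell\eta_{\ell,h}^2\Big)^{1/2}+wk\iota^3\Big].$$

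*Proof of Theorem 1.* Fix a window $a\le h<b$ and put $w=H-a$. With all sums over $h$ restricted to this window, let
$$S=\frac1w\mathbb E\sum_{\ell,h}|e_{\ell,h}|,\qquad K^2=\sum_hk_h^2,\qquad E=\sum_h\mathbb E\,\mathrm{dist}(\theta_h^*,U_h).$$
Sum Proposition 2 over the window. Cauchy–Schwarz, Lemma 1 and $\sum_hk_h\le K^2$ give
$$S\le C\big[LE+\iota^2K\sqrt{3L+2S}+\iota^3K^2\big].$$
It follows that $S\le C[LE+\iota^2K\sqrt L+\iota^4K^2]$.

If $\iota^2K\le\sqrt L$, the middle term absorbs the last one. In all cases, Lemma 1 bounds the signed sum of the errors by $wL$. Together these give
$$\mathbb E\sum_\ell\sum_{a\le h<b}e_{\ell,h}\le Cw\min\{L,\ \iota^2K\sqrt L+LE\}.\tag{6}$$
Taking $a=0$ and $b=H-1$ proves (2).

For (3), let $U_h$ be the prior mean plus the span of the top $k_h$ eigenvectors of $\Gamma_h$. Then $\mathbb E\,\mathrm{dist}(\theta_h^*,U_h)\le\tau_h(k_h)$, so the left side of (6) is at most $C\iota^2(H-a)\Psi_b$.

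Use the windows $b=H-2^j$, $a=\max\{0,H-2^{j+1}\}$, for $j\ge0$ with $2^j<H$. These $\lceil\log_2H\rceil$ windows partition $\{0,\dots,H-2\}$, and each satisfies $H-a\le2(H-b)$. Summing over them proves (3). ∎

### 4.3 A limit on posterior variance reduction

For a centered random vector $\xi$, the quantity $\mathbb E\|\mathbb E[\xi\mid W]\|^2$ is the total variance removed by observing $W$. Under log-concavity it is controlled by the mutual information $I(\xi;W)$.

**Lemma 2.** Let $\xi$ be a bounded, centered, log-concave vector with covariance $\Sigma$. For any random variable $W$,
$$\mathbb E\|\mathbb E[\xi\mid W]\|^2\le C\sqrt{I(\xi;W)\,\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma}.$$

The proof is in Appendix D. To prove Theorem 2, we use the features to shrink the leading eigenvalues of the prior. After enough shrinking, Lemma 2 shows that $L$ episodes remove only a small fraction of the relevant variance. Appendix B gives the details.

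## 5 Discussions

- Only the expected residual norm enters (2). The bound therefore covers heavy-tailed priors that have no covariance.
- The upper bound allows any dependence between stages, and the lower bound uses independent stages. Given the marginal covariances, independence is thus the worst case, up to logarithms.
- Optimality here is over feature maps, as in (1). A particular feature map may be much easier. We have not determined the exact logarithmic factors.

## References

- Awerbuch and Kleinberg (2004). Adaptive routing with end-to-end feedback. *STOC*.
- Ayoub, Jia, Szepesvári, Wang and Yang (2020). Model-based reinforcement learning with value-targeted regression. *ICML*.
- Azar, Osband and Munos (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Borell (1974). Convex measures on locally convex spaces. *Ark. Mat.*
- Brascamp and Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
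- Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*.
- Flynn, Watson, Posner and Peters (2026). Posterior sampling reinforcement learning with Gaussian processes for continuous control. arXiv:2603.08287.
- Goo and Hong (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.
- Guan (2024). A note on Bourgain's slicing problem. arXiv:2412.09075.
- Hamidi and Bayati (2021). The randomized elliptical potential lemma with an application to linear Thompson sampling. arXiv:2102.07987.
- He, Zhou, Zhang and Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.
- Klartag and Lehec (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *GAFA*.
- Lattimore, Szepesvári and Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
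- Li and Luo (2024). Prior-dependent analysis of posterior sampling reinforcement learning with function approximation. *AISTATS*.
- Li, Wang and Zhou (2019). Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*.
- Osband, Russo and Van Roy (2013). (More) efficient reinforcement learning via posterior sampling. *NeurIPS*.
- Osband and Van Roy (2014). Model-based reinforcement learning and the eluder dimension. *NeurIPS*.
- Otto and Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*
- Rusmevichientong and Tsitsiklis (2010). Linearly parameterized bandits. *Math. Oper. Res.*
- Russo and Van Roy (2014). Learning to optimize via posterior sampling. *Math. Oper. Res.*
- Strens (2000). A Bayesian framework for reinforcement learning. *ICML*.
- Zhao, He, Zhou, Zhang and Gu (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning. *COLT*.
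- Zhou, Gu and Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.
- Zhu, Duchi and Van Roy (2026). Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022.

## Appendix A. Proof of Proposition 2

Drop the index $h$ and divide all value functions by $w$. Write
$$X_\ell=\phi_{\hat V_{\ell,h+1}/w}(x_{\ell,h}),\qquad Y_\ell=\hat V_{\ell,h+1}(s_{\ell,h+1})/w.$$
Then $e_\ell=\langle\hat\theta_\ell-\theta^*,X_\ell\rangle$ and $\eta_\ell=Y_\ell-\langle\theta^*,X_\ell\rangle$ lie in $[-1,1]$, and $\|X_\ell\|\le1$.

Let $\Pi$ be the orthogonal projection onto the direction space of $U$, and let $\Pi^\perp=I-\Pi$. Put $\delta=\mathrm{dist}(\theta^*,U)$ and $\delta_\ell=\mathrm{dist}(\hat\theta_\ell,U)$. Then
$$\mathbb E\delta_\ell=\mathbb E\delta,\qquad \|\Pi^\perp(\hat\theta_\ell-\theta^*)\|\le\delta+\delta_\ell .$$
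This settles the case $k=0$. The case $k>L$ follows from $|e_\ell|\le1$. Assume from now on that $1\le k\le L$.

### A.1 Change of coordinates

Let $\mathcal X$ be the compact set of all features $\phi_V(x)$ at this stage with $V$ valued in $[0,1]$. Choose $b_1,\dots,b_{k'}\in\mathcal X$, with $k'\le k$, whose projections form a basis of $\operatorname{span}\Pi\mathcal X$ of maximal volume. This is a barycentric spanner (Awerbuch and Kleinberg, 2004). By Cramer's rule, $\Pi X_\ell=\sum_j\alpha_{\ell,j}\Pi b_j$ with $|\alpha_{\ell,j}|\le1$.

Define
$$z_\ell=\big(L\sqrt k\,\alpha_\ell,\ \Pi^\perp X_\ell\big),\qquad D_\ell=\Big(\frac{(\langle\hat\theta_\ell-\theta^*,\Pi b_j\rangle)_{j\le k'}}{L\sqrt k},\ \Pi^\perp(\hat\theta_\ell-\theta^*)\Big).$$
Then $\langle D_\ell,z_i\rangle=\langle\hat\theta_\ell-\theta^*,X_i\rangle$ for all $i$ and $\ell$.

Both parameters define transition kernels, so $|\langle\hat\theta_\ell-\theta^*,b_j\rangle|\le1$. Hence $|\langle\hat\theta_\ell-\theta^*,\Pi b_j\rangle|\le1+\delta+\delta_\ell$, and
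$$\|D_\ell\|\le1/L+2(\delta+\delta_\ell).\tag{7}$$

### A.2 Groups and weighted regressions

An episode with $\delta_\ell>1$ has $|e_\ell|\le\delta_\ell$. Assign each remaining episode to a group, labelled by the smallest $t\in\{1/L,2/L,4/L,\dots\}$ with $\delta_\ell\le t$. There are at most $J=1+\lceil\log_2L\rceil$ groups. Within each group, $t\le2\delta_\ell+1/L$.

For each group and each $n\in\{1,\dots,L\}$, we define a regression on the first $n$ episodes of the group, or on as many as occur. Index these episodes by $i=1,2,\dots$. Set $\beta=k\iota/n$, $\chi=1/(64^2\iota)$ and $\Lambda_0=I$. Then put
$$u_i=\|z_i\|_{\Lambda_{i-1}^{-1}},\qquad \omega_i=\min\Big\{\beta,\frac\beta{u_i},\frac\chi{u_i^2}\Big\},\qquad \Lambda_i=\Lambda_{i-1}+\omega_iz_iz_i^\top .$$

For a candidate parameter $\theta$, let $\eta_j(\theta)=Y_j-\langle\theta,X_j\rangle$, and define
$$N_i(\theta)=\Big\|\sum_{j\le i}\omega_jz_j\eta_j(\theta)\Big\|_{\Lambda_i^{-1}},\qquad Q_i(\theta)=\Big(\sum_{j\le i}\omega_j^2u_j^2\eta_j(\theta)^2\Big)^{1/2}.$$
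Call $\theta$ *plausible* in episode $\ell$ if
$$N_i(\theta)\le32\big(\sqrt\iota\,Q_i(\theta)+\beta\iota\big)\tag{8}$$
for every group, every $n$ and every index $i$ completed before episode $\ell$.

The group, feature and weight of an episode are determined before its outcome $Y$ is drawn. Also $\omega_iu_i\le\beta$. We may therefore apply Lemma 3 conditionally on $\Theta^*$, with $y=4\iota$ and with zero weight on episodes outside the regression. A union bound over the at most $JL\le L^2$ regressions shows that $\theta^*$ is plausible throughout with probability at least $1-1/L$.

The plausible set in episode $\ell$ is determined by $\mathcal H_\ell$. Hence $\hat\theta_\ell$ also belongs to it with probability at least $1-1/L$. Call an episode *good* if both parameters are plausible. The expected number of episodes that are not good is at most two.

### A.3 The error in a good episode

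Fix a nonempty group, and use the regression whose $n$ equals the realized size of the group. This is permitted because (8) holds for all $n$ at once. Let $\mathcal V$ be the sum of $\eta_\ell^2$ over the group.

Suppose that the $i$-th episode of the group is good. Call it $\ell$, and write $D=D_\ell$ and $\Lambda=\Lambda_{i-1}$. Since $\eta_j(\theta^*)-\eta_j(\hat\theta_\ell)=\langle D,z_j\rangle$,
$$\Lambda D=D+\sum_{j<i}\omega_jz_j\big(\eta_j(\theta^*)-\eta_j(\hat\theta_\ell)\big).$$
Taking $\Lambda^{-1}$-norms gives
$$\|D\|_\Lambda\le\|D\|+N_{i-1}(\theta^*)+N_{i-1}(\hat\theta_\ell).$$
The bounds $\omega_ju_j\le\beta$ and $\omega_ju_j^2\le\chi$ give
$$Q_{i-1}(\theta^*)\le\beta\sqrt{\mathcal V},\qquad Q_{i-1}(\hat\theta_\ell)\le Q_{i-1}(\theta^*)+\sqrt\chi\,\|D\|_\Lambda .$$
Insert these in (8) and use $32\sqrt{\iota\chi}=1/2$. With (7), we obtain
$$\|D\|_\Lambda\le2\|D\|+128\beta\big(\sqrt{\iota\mathcal V}+\iota\big)\le C\big[\delta+t+\beta(\sqrt{\iota\mathcal V}+\iota)\big].\tag{9}$$
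The error in this episode satisfies $|e_\ell|\le u_i\|D\|_\Lambda$.

### A.4 Bounding the cumulative potential

Since $\omega_iu_i^2\le1$,
$$\sum_{i\le n}\omega_iu_i^2\le2\sum_{i\le n}\log(1+\omega_iu_i^2)=2\log\det\Lambda_n .$$
The determinant is well defined because $\Lambda_n-I$ has finite rank. By Fischer's inequality, it is at most the product of the determinants of its two diagonal blocks. Apply the arithmetic–geometric mean inequality to the first block, and $\log\det(I+A)\le\operatorname{tr}A$ to the second. As $n\beta=k\iota$ and $k\le L$, this gives
$$\log\det\Lambda_n\le k\log(1+n\beta L^2k)+n\beta\le Ck\iota .$$

Consequently, at most $Ck\iota^2$ indices have $\omega_iu_i^2=\chi$. For these we use $|e_\ell|\le1$.

Every other index has $\omega_iu_i^2=\beta\min\{u_i^2,u_i\}$. Since $u\le1+\min\{u^2,u\}$, the sum of $u_i$ over those indices is at most $n+Ck\iota/\beta\le Cn$. By (9), the good episodes of the group contribute at most
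$$C\big[n(\delta+t)+k\iota^{3/2}\sqrt{\mathcal V}+k\iota^2\big].$$

Now sum over the $J\le C\iota$ groups, using
$$\sum nt\le1+2\sum_\ell\delta_\ell,\qquad \sum\sqrt{\mathcal V}\le\Big(J\sum_\ell\eta_\ell^2\Big)^{1/2}.$$
Add the episodes that are not good and those with $\delta_\ell>1$. Taking expectations, applying Jensen's inequality and restoring $w$ proves the proposition. ∎

## Appendix B. Proof of Theorem 2

Fix an $m$ that attains the maximum in the theorem. All stage indices in this appendix satisfy $h<m$, and the remaining priors are left untrimmed.

### B.1 Allocating variance to stages

For $q\in\mathbb R_{\ge0}^m$ with $\|q\|_2\le1$, define
$$\gamma_{h,i}=\min\{\lambda_{h,i},\ iq_h^2/L\},\qquad F_h^2=\sum_i\gamma_{h,i}.$$
We claim that $q$ can be chosen so that
$$L\sum_hF_h\ge\Psi_m/4.\tag{10}$$

Let $k_h$ count the indices $i$ with $iq_h^2/L<\lambda_{h,i}$. Then $F_h^2\ge q_h^2k_h^2/(2L)+\tau_h(k_h)^2$. Therefore
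$$2L\sum_hF_h\ge\min_{k\in\{0,\dots,n\}^m}\Big[\sqrt L\langle q,k\rangle+L\sum_h\tau_h(k_h)\Big].$$
By the minimax theorem, the maximum of the right side over $q$ equals
$$\sqrt L\,\|\mathbb Ek\|_2+L\sum_h\mathbb E\tau_h(k_h)$$
for some random vector $k$. Put $k_h'=\lfloor2\mathbb Ek_h\rfloor$. Markov's inequality gives $\mathbb P(k_h\le k_h')\ge1/2$, so $\tau_h(k_h')\le2\mathbb E\tau_h(k_h)$. Also $\|k'\|_2\le2\|\mathbb Ek\|_2$. The last display is thus at least $\Psi_m/2$, which proves (10).

Fix such a $q$. Stages with $F_h=0$ are left untrimmed and given no effect on the state, and we omit them below.

For $j\le i$ we have $\gamma_{h,j}\ge(j/i)\gamma_{h,i}$. Hence $F_h^2\ge i\gamma_{h,i}/2\ge L\gamma_{h,i}^2/(2q_h^2)$, that is,
$$\max_i\gamma_{h,i}\le q_hF_h\sqrt{2/L}.\tag{11}$$

### B.2 Shrinking and trimming

Let $G_h$ be diagonal in an eigenbasis of the covariance of $\nu_h$. Its entries are $\sqrt{\gamma_{h,i}/\lambda_{h,i}}\le1$, taken to be zero when $\lambda_{h,i}=0$. Under $\nu_h$, the vector $\xi_h^0=G_h(\vartheta_h-\mathbb E_{\nu_h}\vartheta_h)$ has covariance eigenvalues $\gamma_{h,i}$. Set
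$$K_h=\{\|\xi_h^0\|\le\kappa F_h\}.$$
Fact 1 gives $\nu_h(K_h)\ge1-e^{-c\kappa}\ge1/2$ when $\kappa_0$ is large. For a box, take the eigenbasis along its edges. Then $\|\xi_h^0\|^2\le3F_h^2$, so nothing is trimmed.

From now on, $\mathbb E$ refers to the trimmed prior. The fourth moment bound of Fact 1 gives $\mathbb E\|\xi_h^0\|^2\ge(1-C/\kappa^2)F_h^2$. Since $\xi_h^0$ is centered under $\nu_h$, we also have $\|\mathbb E\xi_h^0\|\le2F_h/\kappa$.

For a small universal constant $\epsilon_0\le1/4$, put
$$\epsilon=\min\Big\{\epsilon_0,\frac1{16\kappa\sum_hF_h}\Big\},\qquad \xi_h=\epsilon(\xi_h^0-\mathbb E\xi_h^0),\qquad p_h=\frac{q_h^2}4+4\epsilon\kappa F_h .$$
Then $\sum_hp_h\le1/2$ and $\|\xi_h\|\le p_h/2$. The vector $\xi_h$ is centered and log-concave. By the preceding estimates and (11), its covariance $\Sigma_h$ satisfies
$$\tfrac12\epsilon^2F_h^2\le\operatorname{tr}\Sigma_h\le2\epsilon^2F_h^2,\qquad \|\Sigma_h\|_{\rm op}\le3\epsilon^2q_hF_h/\sqrt L.\tag{12}$$

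### B.3 The environment

There are two states, *wait* and *goal*. Each episode starts at wait. The goal is absorbing and pays one at each of the stages $m,\dots,H-1$. All other rewards are zero.

The actions form a finite set of unit vectors with $\max_a\langle a,v\rangle\ge\|v\|/2$ for every $v\in\mathbb R^n$. At stage $h<m$, action $a$ moves the agent from wait to goal with probability
$$p_h+\langle a,\xi_h\rangle\in[p_h/2,\ 3p_h/2].$$
In every other case the state stays unchanged.

To realize these transitions, put $y=\epsilon G_ha$ and $b=p_h-\langle y,\mathbb E\vartheta_h\rangle$. Use the features $(b/2,y)$ for goal and $((1-b)/2,-y)$ for wait. Deterministic transitions use $(1/2,0)$.

We have $\|y\|\le1/4$ and $|\langle y,\mathbb E\vartheta_h\rangle|\le\epsilon+\epsilon\kappa F_h\le1/2$, so $b\in[-1/2,1]$. Both features and their sum therefore have norm at most one. Convexity in $V$ gives Assumption 1.

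Given its random seed and the past episodes, an algorithm determines the actions $a_{\ell,h}$ that it would play while waiting in episode $\ell$. Its expected return given the parameters is $H-m$ times
$$1-\prod_h\big(1-p_h-\langle a_{\ell,h},\xi_h\rangle\big).$$
Replace these actions by optimal ones, one stage at a time. Every partial product is at least $1-\frac32\sum_hp_h\ge1/4$. Hence
$$\mathfrak{BR}(\mathrm{alg})\ge\frac{H-m}4\sum_{\ell,h}\mathbb E\Big[\frac{\|\xi_h\|}2-\langle a_{\ell,h},\xi_h\rangle\Big].\tag{13}$$

### B.4 Bounding the information gain

Fix $h$. Let $W$ consist of the seed, the parameters of all other stages, and all transitions in the $L$ episodes. Introduce $Y=\xi_h+Z/\sqrt s$, where $s>0$ and $Z$ is an independent standard Gaussian vector. The Gaussian channel bound gives
$$I(\xi_h;Y)\le\tfrac s2\operatorname{tr}\Sigma_h\le s\epsilon^2F_h^2 .$$

Reveal $Y$, then the seed and the other parameters, and then the transitions in order. After $Y$, only the stage-$h$ transitions from wait carry information about $\xi_h$. There are at most $L$ of them.

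Their likelihoods are nonnegative affine functions of $\xi_h$, and hence log-concave. Every posterior along the way is thus $s$-strongly log-concave. By Fact 2, its covariance is at most $I/s$.

A Bernoulli observation with random success probability $\pi$ carries information at most $\operatorname{Var}(\pi)/(\bar\pi(1-\bar\pi))$, where $\bar\pi=\mathbb E\pi$. Here the numerator is at most $1/s$, and the denominator is at least $p_h/8\ge q_h^2/32$. The chain rule yields
$$I(\xi_h;W)\le\inf_{s>0}\Big[s\epsilon^2F_h^2+\frac{32L}{sq_h^2}\Big]\le\frac{12\epsilon F_h\sqrt L}{q_h}.$$

Lemma 2 and (12) now give $\mathbb E\|\mathbb E[\xi_h\mid W]\|^2\le C\epsilon^{5/2}F_h^2$. Each $a_{\ell,h}$ is a unit vector determined by $W$, so
$$\mathbb E\langle a_{\ell,h},\xi_h\rangle\le C\epsilon^{5/4}F_h .$$
On the other hand, Fact 1 and (12) give $\mathbb E\|\xi_h\|\ge c\epsilon F_h$.

For small enough $\epsilon_0$, each summand in (13) is therefore at least $c\epsilon F_h$. By (10) and the choice of $\epsilon$,
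$$\mathfrak{BR}(\mathrm{alg})\ge c(H-m)L\epsilon\sum_hF_h\ge c(H-m)\min\{\Psi_m,L/\kappa\}.\qquad∎$$

## Appendix C. Proofs of the corollaries and Proposition 1

### C.1 Proof of Corollary 1

The upper bound follows from Theorem 1, because $\Psi$ is monotone in the eigenvalues.

For the lower bound, apply Theorem 2 to the uniform laws on $\prod_{i\le n}[-\sqrt{3\lambda_{h,i}},\sqrt{3\lambda_{h,i}}]$ and let $n\to\infty$. Only the finitely many $k$ with $\|k\|_2\le\sqrt L$ matter in Definition 1, so the truncated complexities converge to $\Psi$.

For equal spectra, put $\Phi^2=T\sum_i\min\{i,T\lambda_i\}$ and $f(k)=k\sqrt T+T\tau(k)$. Then $\Phi\le f(k)$ for every $k$. Also $f(k)\le2\Phi$ when $k$ counts the indices with $i<T\lambda_i$.

Using this $k$ at every stage gives $\Psi\le H\min\{L,2\Phi\}$. The same choice in (2) gives the upper bound without $\log H$.

Conversely, take $m=\lfloor H/2\rfloor\ge H/3$ and use $\|k\|_2\ge\sum_hk_h/\sqrt m$. This gives $\Psi_m\ge\min\{L,\Phi/3\}$, and (5) follows. ∎

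### C.2 Proof of Corollary 2

There are finitely many deterministic algorithms. Consider the game whose payoff is the expected regret under $\Theta$ minus the claimed bound at $\Theta$. By (2), against every finitely supported prior, some deterministic algorithm has nonpositive average payoff.

The minimax theorem then gives a mixture of algorithms with nonpositive payoff on any prescribed finite set of parameters. By compactness of the simplex of mixtures, one mixture works for all parameters. ∎

### C.3 Proof of Proposition 1

Let $N\ge2$ be an integer, and put $\eta=1/N$ and $L=N^{20}$. Split $K=gn$ arms into $g=N^{13}$ groups of size $n=256N^{14}$.

Define a law for $\vartheta\in[-1,1]^K$ as follows. Choose an arm $a^*$ uniformly and set $\vartheta_{a^*}=1$. The other arms in its group $G^*$ receive independent uniform values in $[-\eta,\eta]$. All remaining coordinates are zero.

Mix this law with the uniform law on $\{\pm1\}^K$, giving the latter a sufficiently small weight in $(0,1/L]$. Set $\theta_0^*=(1,\vartheta)$ and $\theta_1^*=(1,0)$.

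**PSRL has linear regret in one environment.** Let arm $a$ lead to a reward of one with probability $(1+\vartheta_a)/2$, using the features $(1/2,\pm e_a/2)$. There are finitely many histories, so by continuity it suffices to treat mixing weight zero.

Let $Z_a$ be the likelihood ratio of the history given $a^*=a$, relative to $\vartheta=0$. Let $\bar Z=K^{-1}\sum_aZ_a$. PSRL plays $a$ with probability $Z_a/(K\bar Z)$. If no arm in the group of $a$ has been played twice, then $Z_a\le2$, because the other coordinates are independent and centered.

The process $1/\bar Z$ is a nonnegative supermartingale starting at one. It ever exceeds $4$ with probability at most $1/4$. Stop when it does, or when an arm of $G^*$ has been played twice.

Until then, each arm of $G^*$ is played with conditional probability at most $8/K$ per episode. The probability of playing $a^*$ or repeating an arm of $G^*$ by the stopping time is thus at most
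$$\frac{8L}K+n\binom L2\Big(\frac8K\Big)^2\le\frac14 .$$
With probability at least $1/2$, the arm $a^*$ is never played. The regret is therefore at least $L/8$.

**Every stationary environment can be learned.** Since $H=2$, a policy $\pi$ has expected return $b_\pi+\langle w_\pi,\vartheta\rangle$, with known coefficients. This return lies in $[0,2]$ at every vertex of the cube, so $\|w_\pi\|_1\le1$. Use the following algorithm.

1. For each group $G$, choose $\pi_G$ to maximize $\max_{a\in G}|w_{\pi,a}|$. Estimate its return to accuracy $\eta^3/3$. Flag $G$ if the estimate differs from $b_{\pi_G}$ by at least $2\eta^3/3$.
2. Take as candidates a maximizer of $b_\pi$ and, for each arm $a$ in a flagged group, a maximizer of $b_\pi+w_{\pi,a}$. Estimate their returns to accuracy $\eta$ and commit to the best.

Spend $C\varepsilon^{-2}\log L$ episodes on each estimate of accuracy $\varepsilon$. By Hoeffding's inequality, all estimates are accurate with probability at least $1-1/L$. Inaccurate estimates and the cube component of the prior together cost $O(1)$, so we ignore both.

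For every policy, $\mathbb E|\langle w_\pi,\vartheta\rangle|\le1/g$. By Markov's inequality, at most $3\eta^{-3}$ groups are flagged in expectation. The expected length of exploration is thus at most
$$C(g\eta^{-6}+n\eta^{-5})\log L\le CN^{19}\log L.$$

If $|w_{\pi,a}|\le\eta$ for all $\pi$ and all $a\in G^*$, the maximizer of $b_\pi$ is $4\eta$-optimal.

Otherwise, $\pi_{G^*}$ has a weight larger than $\eta$ in absolute value at an arm of $G^*$ that depends only on the group. This arm differs from $a^*$ with probability $1-1/n$. Its contribution to the return is then uniform on an interval of length at least $2\eta^2$. Thus $|\langle w_{\pi_{G^*}},\vartheta\rangle|\ge\eta^3$, except with probability at most $\eta+1/n$. In that event $G^*$ is flagged, and the candidate for $a^*$ is $2\eta$-optimal.

The commitment phase therefore costs at most $C\eta L$ in expectation. The total regret is $O(N^{19}\log L)$. ∎

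## Appendix D. Technical lemmas and facts

### D.1 A self-normalized inequality

**Lemma 3.** Let $\eta_1,\dots,\eta_L$ be martingale differences with $|\eta_i|\le1$. Let $v_i$ be predictable vectors, and let $I\preceq\Lambda_0\preceq\Lambda_1\preceq\cdots$ be adapted operators. Suppose that $a_i:=\|v_i\|_{\Lambda_{i-1}^{-1}}\le\beta$ for a constant $\beta>0$. Put $Q_i^2=\sum_{j\le i}a_j^2\eta_j^2$. For $y\ge1$, with probability at least $1-2(L+1)e^{-y}$, all $i\le L$ satisfy
$$\Big\|\sum_{j\le i}v_j\eta_j\Big\|_{\Lambda_i^{-1}}\le13\sqrt y\,Q_i+8\beta y .$$

*Proof.* Let $S_i=\sum_{j\le i}v_j\eta_j$, $N_i=\|S_i\|_{\Lambda_i^{-1}}$ and $N_i^*=\max_{j\le i}N_j$. Put
$$g_i=\langle S_{i-1},\Lambda_{i-1}^{-1}v_i\rangle/N_{i-1}^*,$$
with $0/0=0$. Then $g_i$ is predictable, $|g_i|\le a_i$, and
$$N_i^2\le\|S_i\|_{\Lambda_{i-1}^{-1}}^2=N_{i-1}^2+2N_{i-1}^*g_i\eta_i+a_i^2\eta_i^2 .$$

Let $Z_i=\sum_{j\le i}g_j\eta_j$ and $Z_i^*=\max_{j\le i}|Z_j|$. Summation by parts gives
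$$\sum_{j\le i}N_{j-1}^*g_j\eta_j=\sum_{j<i}(N_j^*-N_{j-1}^*)(Z_i-Z_j)\le2N_i^*Z_i^* .$$
Hence $(N_i^*)^2\le4N_i^*Z_i^*+Q_i^2$, and so $N_i^*\le4Z_i^*+Q_i$.

We have $e^{x-x^2}\le1+x$ for $|x|\le1/2$. Therefore $\exp(\lambda Z_i-\lambda^2\sum_{j\le i}g_j^2\eta_j^2)$ is a supermartingale whenever $|\lambda|\le1/(2\beta)$. Apply Ville's inequality for $\lambda=\pm2^{-r}/(2\beta)$, with $r=0,\dots,L$. With the stated probability,
$$|Z_i|\le\lambda Q_i^2+y/\lambda$$
for all $i$ and all positive $\lambda$ in this grid.

Choose the largest grid value not exceeding $\sqrt y/Q_i$. Such a value exists because $Q_i\le\beta\sqrt L$. This gives $|Z_i|\le3\sqrt y\,Q_i+2\beta y$. The right side is nondecreasing in $i$, so it also bounds $Z_i^*$. ∎

### D.2 Facts about log-concave laws

Log-concavity is preserved by affine maps and by conditioning on convex sets. We call a law *$s$-strongly log-concave* if it is a log-concave measure reweighted by $e^{-s\|x-x_0\|^2/2}$ for some $x_0$.

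**Fact 1 (Borell, 1974).** Let $\xi$ be log-concave with $\mathbb E\|\xi\|^2=F^2$. Then $\mathbb P(\|\xi\|>tF)\le2e^{-ct}$ for all $t>0$. Consequently, $\mathbb E\|\xi\|^4\le CF^4$ and $\mathbb E\|\xi\|\ge cF$.

**Fact 2 (Brascamp and Lieb, 1976; Otto and Villani, 2000).** An $s$-strongly log-concave law $\nu$ has covariance at most $I/s$. For every law $\nu'$, the squared distance between the means of $\nu'$ and $\nu$ is at most $2\,\mathrm{KL}(\nu'\|\nu)/s$.

**Fact 3 (Guan, 2024; see also Klartag and Lehec, 2025).** Let $\zeta\in\mathbb R^j$ be bounded, centered and log-concave, with identity covariance. Let $Y_t=\zeta+Z/\sqrt t$ for an independent standard Gaussian vector $Z$. Then $\Sigma_t=\operatorname{Cov}(\zeta\mid Y_t)$ satisfies $\mathbb E\operatorname{tr}\Sigma_t^2\le Cj$ for all $t>0$.

These posteriors are the laws that appear in the stochastic localization of Eldan (2013). They obey the standard identity $\frac d{dt}\mathbb E\operatorname{tr}\Sigma_t=-\mathbb E\operatorname{tr}\Sigma_t^2$. Fact 3 therefore gives
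$$\mathbb E\|\mathbb E[\zeta\mid Y_t]\|^2=j-\mathbb E\operatorname{tr}\Sigma_t\le Cjt.\tag{14}$$

### D.3 Proof of Lemma 2

First let $\zeta$ be as in Fact 3, and take $Z$ independent of $(\zeta,W)$. The law of $\zeta$ given $Y_t$ is $t$-strongly log-concave. Fact 2 gives
$$\mathbb E\big\|\mathbb E[\zeta\mid Y_t,W]-\mathbb E[\zeta\mid Y_t]\big\|^2\le\frac2tI(\zeta;W\mid Y_t)\le\frac2tI(\zeta;W).$$
The second inequality holds because $W$ and $Y_t$ are conditionally independent given $\zeta$. By Jensen's inequality, orthogonality and (14),
$$\mathbb E\|\mathbb E[\zeta\mid W]\|^2\le\inf_{t>0}\Big[Cjt+\frac2tI(\zeta;W)\Big]\le C\sqrt{jI(\zeta;W)}.\tag{15}$$

Now let $\sigma_1\ge\dots\ge\sigma_r$ be the positive eigenvalues of $\Sigma$, and put $\sigma_{r+1}=0$. Let $\zeta_{\le j}$ consist of the first $j$ principal components of $\xi$, each scaled to unit variance. Then $I(\zeta_{\le j};W)\le I(\xi;W)$. Summation by parts and (15) give
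$$\mathbb E\|\mathbb E[\xi\mid W]\|^2=\sum_j(\sigma_j-\sigma_{j+1})\,\mathbb E\|\mathbb E[\zeta_{\le j}\mid W]\|^2\le C\sqrt{I(\xi;W)}\sum_j(\sigma_j-\sigma_{j+1})\sqrt j .$$
By Cauchy–Schwarz, the last sum is at most $\sqrt{\sigma_1\operatorname{tr}\Sigma}$. ∎

## Appendix E. The lower bound conjecture: proof of Theorem 3

Put $n=d-1$, $m=\lfloor H/2\rfloor$, $N=\lfloor L/m\rfloor$ and $\eta^2=(\log N)/(64N)$. The assumption on $L$ ensures that
$$64n\eta^2\le N^{-1/2},\qquad \log(2\pi e/r^2)\le\tfrac18\log N,\qquad \log N\ge c\log T.\tag{16}$$

**The environment.** Divide the first $mN$ episodes into blocks $h=0,\dots,m-1$ of length $N$. In block $h$, the initial state records $h$ and the earlier actions and outcomes of that block. The state remains unchanged until stage $h$, when it moves to an absorbing goal or an absorbing sink. The goal pays one at each stage from $m$ onward. All other rewards are zero.

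Let $\bar\vartheta$ be the posterior mean of $\vartheta_h$ given the recorded history. Let $(\sigma_i,v_i)$ be the eigenpairs of its posterior covariance, and put $G=\{i:\sigma_i\ge64n\eta^2\}$. An action $a\in\{\pm1\}^n$ reaches the goal with probability
$$\tfrac12+\langle y_a,\vartheta_h-\bar\vartheta\rangle,\qquad y_a=\eta\sum_{i\in G}\frac{a_iv_i}{\sqrt{\sigma_i}} .$$
Since $\|y_a\|\le1/8$, this probability lies in $[1/4,3/4]$.

With $b=1/2-\langle y_a,\bar\vartheta\rangle$, the features are $(b,y_a)$ for the goal and $(1-b,-y_a)$ for the sink. Deterministic transitions use $(1,0)$. Assumption 1 holds as in Appendix B.

**Regret in one episode.** Every action has posterior success probability $1/2$. The likelihoods are affine, so the posterior is log-concave. By Fact 1, the conditional regret of any algorithm is
$$(H-m)\,\eta\sum_{i\in G}\frac{\mathbb E\big[|\langle v_i,\vartheta_h-\bar\vartheta\rangle|\ \big|\ \text{history}\big]}{\sqrt{\sigma_i}}\ge cH\eta|G| .$$

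**Most directions remain uncertain.** By the Bernoulli bound in Appendix B.4, each episode of the block reveals at most $4n\eta^2$ nats about $\vartheta_h$. The prior has differential entropy at least $n\log r$. The expected posterior entropy is therefore at least $n\log r-4Nn\eta^2$ throughout the block.

The posterior entropy is also at most $\frac12\sum_i\log(2\pi e\sigma_i)$, and every $\sigma_i\le1$. With (16), these bounds give
$$\tfrac12(\log N)\,\mathbb E\big[n-|G|\big]\le\mathbb E\sum_i\log\frac1{\sigma_i}\le n\log\frac{2\pi e}{r^2}+8Nn\eta^2\le\frac n4\log N .$$
Thus $\mathbb E|G|\ge n/2$ in every episode. Summing over the $mN$ episodes,
$$\mathfrak{BR}(\mathrm{alg})\ge c\,mNH\eta n\ge c\,dH\sqrt{T\log T}.\qquad∎$$
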